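\documentclass[12pt,final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\set}{\mathcal}

\begin{document}
\title{Short Proofs of Sason's Data-Processing and\\
Majorization Inequalities for $f$-Divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For two strictly positive distributions on a finite or countable alphabet, Sason
bounded the loss of an $f$-divergence through a discrete channel by multiples of
the losses of the Pearson and Neyman $\chi^2$-divergences. The coefficients
depend on the curvature of $f$ over the range of the likelihood ratio. This paper
derives the whole theorem from one use of Jensen's inequality: the loss is
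additive in $f$, and it is non-negative when $f$ is convex on that range. The
argument needs no Bregman divergence, integral representation, evaluation of a
remainder, or exchange of the two distributions. A second short proof gives
Sason's theorem on the largest $f$-divergence from an equiprobable distribution
when the ratio of the extreme masses is bounded, and it shows that his lower
bound on this maximum is its exact value.
\end{abstract}

\section{Introduction}
\label{sec:intro}

The $f$-divergences of Ali and Silvey \cite{AliS} and Csisz\'{a}r \cite{Csiszar}
cannot increase when two distributions pass through a common channel. Converse
bounds in information theory often call for an estimate of the amount that is
lost. The main theorem of Sason's paper \cite[Theorem~1]{Sason19} gives four such
estimates in terms of $\chi^2$-divergences, and he applies it to memoryless
channels, the Tsallis entropy, and list decoding.

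Our main purpose is to give a simpler proof of that theorem. We also treat the
principal majorization result of the same paper \cite[Theorem~7]{Sason19}.

\subsection{Preliminaries and Related Works}

\begin{definition}
For strictly positive probability mass functions $P$ and $Q$ on a finite or
countable set, and a convex $f \colon (0,\infty) \to \Reals$ with $f(1)=0$, put
\begin{align}
D_f(P\|Q) := \sum_x Q(x) \, f\biggl(\frac{P(x)}{Q(x)}\biggr) \in [0,\infty].
\end{align}
The two generators
\begin{align}
\phi(t) := (t-1)^2, \qquad \psi(t) := \frac{(t-1)^2}{t}
\end{align}
give Pearson's divergence $D_\phi(P\|Q) = \chi^2(P\|Q)$ and Neyman's divergence
$D_\psi(P\|Q) = \chi^2(Q\|P)$. The dual generator $f^\ast(t) := t f(1/t)$ is
convex, and $D_{f^\ast}(P\|Q) = D_f(Q\|P)$.
\end{definition}

\begin{definition}
\label{def:loss}
A triple $(P_X,Q_X,W_{Y|X})$ on finite or countable alphabets $\set{X}$ and
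$\set{Y}$ is {\em admissible} if $P_X$ and $Q_X$ are strictly positive
probability mass functions, and $W_{Y|X}$ is a channel under which every output
letter can occur. Write $P_Y := P_X W_{Y|X}$, $Q_Y := Q_X W_{Y|X}$, and
\begin{align}
\xi_1 := \inf_{x} \frac{P_X(x)}{Q_X(x)}, \qquad
\xi_2 := \sup_{x} \frac{P_X(x)}{Q_X(x)}, \qquad
\set{I} := [\xi_1,\xi_2] \cap (0,\infty).
\end{align}
The {\em loss} of the $f$-divergence is
\begin{align}
\label{loss}
G(f) := D_f(P_X\|Q_X) - D_f(P_Y\|Q_Y).
\end{align}
\end{definition}

On infinite alphabets, \eqref{loss} may read $\infty-\infty$. In that case $G(f)$
denotes the series of non-negative terms \eqref{series}, which equals
\eqref{loss} in all other cases. We set $0 \cdot \infty := 0$.

We use Jensen's inequality in the following standard form.

\begin{proposition}
\label{prop:Jensen}
Let $Z$ be an integrable random variable with values in an interval $\set{I}$,
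and let $h \colon \set{I} \to \Reals$ be convex. Then $\E[Z] \in \set{I}$, the
negative part of $h(Z)$ is integrable, and $h(\E[Z]) \leq \E[h(Z)] \leq \infty$.
\end{proposition}

The original comparison of $G(f)$ with $G(\phi)$ and $G(\psi)$, in
\cite[Appendix~A]{Sason19}, has five steps:
\begin{enumerate}[1)]
\item Collet's identity \cite{Collet}, extended to one-sided derivatives, writes
$G(f)$ as an average of Bregman divergences.
\item A Taylor formula with a Lebesgue--Stieltjes remainder \cite{LieseV} bounds
each of these from below by a square.
\item The resulting double sum is expanded and identified with $G(\phi)$.
\item The Neyman bound is obtained by exchanging $P_X$ and $Q_X$, and passing
to $f^\ast$.
\item The argument is repeated for the upper bounds.
\end{enumerate}
Sayer and Williamson \cite{SayerW} have recently generalized the identity in
Step~1, and they identify the $\chi^2$ loss with a minimum mean-square error.

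The closest simplification known to us comes from Melbourne \cite{Melbourne},
whose work was partly motivated by \cite{Sason19}. He applies Jensen's inequality
to $f(t)-\kappa t^2/2$ to bound a Jensen gap from below by a variance
\cite[Lemma~2.4]{Melbourne}, and deduces a form of joint convexity with a
mean-square remainder \cite[Proposition~2.7]{Melbourne}. Variance estimates of
this type go back to H\"{o}lder (see \cite[Chapter~6]{Steele}). Used
conditionally on the channel output, Melbourne's lemma replaces Steps~1 and~2.

Two other ideas are borrowed here. The expression of the loss as an averaged
Jensen gap underlies the classical proof of the data-processing inequality; see
Raginsky \cite[(2.5) and Proposition~3.1]{Raginsky}. The comparison of two
divergences through the convexity of a difference of generators appears in Taneja
\cite[Theorem~6]{Taneja05}, in a line of work that follows Dragomir (see
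\cite{Taneja04}). Taneja's theorem corresponds to a finite input alphabet and a
channel with a single output letter.

The majorization theorem extends results of Cicalese, Gargano and Vaccaro
\cite{CicaleseGV} and of Sason \cite{Sason18}. Its constraint set is a ball in
Hilbert's projective metric. Such balls are known to be polytopes; see Cohen and
Fausti \cite{CohenF}, who build on work of Phadke and de la Harpe, and who use
this geometry to obtain a sharp bound on the total variation distance.

\subsection{Contributions}

We prove every part of \cite[Theorem~1]{Sason19}, including countable alphabets,
unbounded likelihood ratios and, in its first part, non-differentiable $f$
(Theorem~\ref{thm:DP}). The tools are the classical ones credited above. The
simplification comes from subtracting generators inside the loss $G$ itself, so
that no remainder arises and nothing depends on the reference generator being
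quadratic. The four bounds then follow from the convexity of four functions, of
the forms
\begin{align*}
f - c\phi, \qquad f - c^\ast\psi, \qquad e\phi - f, \qquad e^\ast\psi - f.
\end{align*}
For the first bound this is Melbourne's subtraction, with Step~3 removed. For the
other three it also removes Steps~4 and~5. What is left is the usual proof of the
ordinary data-processing inequality, which the theorem contains as the case
$c=0$, and a check of derivatives. Proposition~\ref{prop:converse} shows that the
method gives the best coefficients for a prescribed range of the likelihood
ratio.

We also prove every part of \cite[Theorem~7]{Sason19} (Theorem~\ref{thm:maj}).
The original proof uses a majorization lemma from \cite{Sason18},
Schur-convexity, an asymptotic estimate for one exceptional mass, and a doubling
of the alphabet. We replace these by the fact that a cube is the convex hull of
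its corners. This also turns the lower bounds in \cite[Theorem~7~d)]{Sason19}
into equalities.

\subsection{Paper Organization}

Section~\ref{sec:main} states the two theorems, and Section~\ref{sec:impl} draws
two consequences. Appendix~\ref{app:DP} contains the entire proof of
Theorem~\ref{thm:DP}. Appendices~\ref{app:maj} and~\ref{app:converse} contain the
remaining proofs.

\section{Main Results on $f$-divergences}
\label{sec:main}

\subsection{Data-processing inequalities}

\begin{theorem}[Sason {\cite[Theorem~1]{Sason19}}]
\label{thm:DP}
Consider an admissible triple, and a convex $f \colon (0,\infty) \to \Reals$ with
$f(1)=0$ and right derivative $f'_+$. In Items~b)--d), assume that $f$ is twice
differentiable on $\set{I}$, and put
\begin{align}
c_f &:= \tfrac12 \inf_{t \in \set{I}} f''(t), &
e_f &:= \tfrac12 \sup_{t \in \set{I}} f''(t), \label{coef} \\
c_f^\ast &:= \tfrac12 \inf_{t \in \set{I}} t^3 f''(t), &
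e_f^\ast &:= \tfrac12 \sup_{t \in \set{I}} t^3 f''(t). \label{coef*}
\end{align}
\begin{enumerate}[a)]
\item If $c \geq 0$ satisfies
\begin{align}
\label{cond}
f'_+(v) - f'_+(u) \geq 2c\,(v-u) \quad \text{for all $u<v$ in $\set{I}$},
\end{align}
then
\begin{align}
\label{LB1}
G(f) \geq c \, G(\phi) \geq 0.
\end{align}

\item The value $c=c_f$ satisfies \eqref{cond}. If $P_X \neq Q_X$, no larger
value does.

\item The Neyman loss gives the lower bound
\begin{align}
\label{LB2}
G(f) \geq c_f^\ast \, G(\psi) \geq 0.
\end{align}

\item Each of the upper bounds
\begin{align}
\label{UB}
G(f) \leq e_f \, G(\phi), \qquad G(f) \leq e_f^\ast \, G(\psi)
\end{align}
holds when its coefficient is finite. For $f=\phi$, both Pearson bounds on $G(f)$
are equalities with $c=c_f=e_f=1$. For $f=\psi$, both Neyman bounds are
equalities with $c_f^\ast=e_f^\ast=1$.

\item Fix $Q_X$ and $W_{Y|X}$, and let $P_X^{(n)}$ be probability mass functions
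such that $P_X^{(n)}/Q_X \to 1$ uniformly on $\set{X}$. Denote the corresponding
losses by $G_n$. If $f''$ exists near~1 and is continuous at~1, then
\begin{align}
\label{tight}
\lim_{n \to \infty} \frac{G_n(f)}{G_n(\phi)}
= \lim_{n \to \infty} \frac{G_n(f)}{G_n(\psi)} = \tfrac12 f''(1),
\end{align}
provided that the denominators are non-zero.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:DP}.
\end{IEEEproof}

\begin{remark}
Since $(f^\ast)''(1/t) = t^3 f''(t)$, the numbers in \eqref{coef*} are those in
\eqref{coef} for $f^\ast$ and the interval $\{1/t : t \in \set{I}\}$. They are
therefore the coefficients denoted by $c_{f^\ast}(1/\xi_2,1/\xi_1)$ and
$e_{f^\ast}(1/\xi_2,1/\xi_1)$ in \cite{Sason19}. The provisos in Items~b) and~e)
are implicit there: if $P_X=Q_X$, then $\set{I}=\{1\}$ and \eqref{cond} is
vacuous, and the ratios in \eqref{tight} have to be defined.
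\end{remark}

\subsection{Divergence from an equiprobable distribution}

For an integer $n \geq 2$ and $\rho \geq 1$, let $\set{P}_n(\rho)$ consist of the
strictly positive probability mass functions on $\{1,\ldots,n\}$ whose largest
mass is at most $\rho$ times the smallest. Let $U_n$ be the equiprobable
distribution. For $S \subseteq \{1,\ldots,n\}$, let $V_S$ be the distribution
proportional to $\rho$ on $S$ and to~1 off $S$. Define
\begin{align}
u_f(n,\rho) &:= \max_{Q \in \set{P}_n(\rho)} D_f(Q\|U_n), \qquad
v_f(n,\rho) := \max_{Q \in \set{P}_n(\rho)} D_f(U_n\|Q), \\
g_f(x) &:= x \, f\biggl(\frac{\rho}{1+(\rho-1)x}\biggr)
+ (1-x) \, f\biggl(\frac{1}{1+(\rho-1)x}\biggr), \quad x \in [0,1].
\end{align}
The next statement is \cite[Theorem~7]{Sason19}, with Items~a), b) and~d) in a
sharper form.

\begin{theorem}
\label{thm:maj}
For every convex $f \colon (0,\infty) \to \Reals$ with $f(1)=0$, the following
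hold.
\begin{enumerate}[a)]
\item $\set{P}_n(\rho)$ is the convex hull of the distributions $V_S$. In
particular, it is non-empty, convex and compact.

\item For every strictly positive distribution $R$ on $\{1,\ldots,n\}$, each of
$D_f(\cdot\|R)$ and $D_f(R\|\cdot)$ attains its maximum over $\set{P}_n(\rho)$ at
some $V_S$.

\item For $\rho>1$ and $\frac1{1+(n-1)\rho} \leq \beta \leq \frac1n$, put
$i_\beta := \bigl\lfloor \frac{1-n\beta}{(\rho-1)\beta} \bigr\rfloor$ and
\begin{align}
Q_\beta := \bigl(\underbrace{\rho\beta,\ldots,\rho\beta}_{i_\beta}, \;
1-(n+i_\beta(\rho-1)-1)\beta, \;
\underbrace{\beta,\ldots,\beta}_{n-i_\beta-1}\bigr).
\end{align}
For $\rho=1$, put $Q_{1/n} := U_n$. Then
$u_f(n,\rho) = \max_\beta D_f(Q_\beta\|U_n)$ and
$v_f(n,\rho) = \max_\beta D_f(U_n\|Q_\beta)$.

\item The maxima are exactly
\begin{align}
\label{exact}
u_f(n,\rho) = \max_{k \in \{0,\ldots,n\}} g_f\bigl(\tfrac kn\bigr), \qquad
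v_f(n,\rho) = \max_{k \in \{0,\ldots,n\}} g_{f^\ast}\bigl(\tfrac kn\bigr).
\end{align}
Hence they are at most $\max_{[0,1]} g_f$ and $\max_{[0,1]} g_{f^\ast}$,
respectively.

\item As $n \to \infty$, $u_f(n,\rho) \to \max_{[0,1]} g_f$ and
$v_f(n,\rho) \to \max_{[0,1]} g_{f^\ast}$.

\item If $g_f$ is differentiable on $(0,1)$ with $g_f' \leq K$, where $K \geq 0$,
then
\begin{align}
0 \leq \max_{[0,1]} g_f - u_f(n,\rho) \leq \frac{K}{n}.
\end{align}

\item With $f(0) := \lim_{t \to 0^+} f(t) \in (-\infty,\infty]$,
\begin{align}
\lim_{\rho \to \infty} u_f(n,\rho)
= \ell_n := \Bigl(1-\frac1n\Bigr) f(0) + \frac{f(n)}{n}.
\end{align}
If $f(0)<\infty$ and $f$ is differentiable on $(0,n)$ with
$|f'| \leq K_n < \infty$, then
\begin{align}
\label{rate}
0 \leq \ell_n - u_f(n,\rho) \leq \frac{2K_n(n-1)}{n+\rho-1}.
\end{align}

\item If $f$ is twice differentiable with $0 \leq m \leq f'' \leq M$ on
$[1/\rho,\rho]$, then every $Q \in \set{P}_n(\rho)$ satisfies
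\begin{align}
\label{mM}
0 \leq \tfrac{m}{2} \bigl(n\|Q\|_2^2-1\bigr) \leq D_f(Q\|U_n)
\leq \tfrac{M}{2} \bigl(n\|Q\|_2^2-1\bigr) \leq \frac{M(\rho-1)^2}{8\rho}.
\end{align}
The two middle inequalities are equalities for $f=\phi$ and $m=M=2$.

\item If $d>0$ and $f'' \leq M$ on $(0,\infty)$ with $0<M<\infty$, then
$u_f(n,\rho) \leq d$ whenever
\begin{align}
\label{rho}
\rho \leq 1 + \frac{4d}{M} + \sqrt{\frac{8d}{M} + \frac{16d^2}{M^2}}.
\end{align}
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
See Appendix~\ref{app:maj}.
\end{IEEEproof}

\section{Implications of the Main Results}
\label{sec:impl}

\subsection{Optimality of the coefficients in Theorem~\ref{thm:DP}}

Item~e) of Theorem~\ref{thm:DP} concerns likelihood ratios close to~1. For a
fixed range, the convexity condition used in our proof is also necessary.

\begin{proposition}
\label{prop:converse}
Let $\set{J} \subseteq (0,\infty)$ be an interval with~1 in its interior, and let
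$g,h \colon (0,\infty) \to \Reals$ be convex with $g(1)=h(1)=0$. Then
$G(g) \leq G(h)$ for all admissible triples with $\set{I} \subseteq \set{J}$ if
and only if $h-g$ is convex on $\set{J}$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:converse}.
\end{IEEEproof}

Thus, if $f$ is twice differentiable on $\set{J}$, none of the four coefficients
\eqref{coef}--\eqref{coef*}, computed over $\set{J}$, can be improved for this
class of triples.

\subsection{Theorem~\ref{thm:maj} for the Shannon entropy}

Taking $f(t) = t \ln t$ in \eqref{exact} gives the least entropy, in nats, for
every $n \geq 2$ and $\rho \geq 1$:
\begin{align}
\min_{Q \in \set{P}_n(\rho)} H(Q) = \min_{k \in \{0,\ldots,n\}}
\biggl\{ \ln\bigl(n+(\rho-1)k\bigr) - \frac{k\rho \ln \rho}{n+(\rho-1)k} \biggr\}.
\end{align}

\appendices

\section{Proof of Theorem~\ref{thm:DP}}
\label{app:DP}

Let $(X,Y)$ have the law $Q_X(x) W_{Y|X}(y|x)$, and put $L := P_X(X)/Q_X(X)$.
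Then $L$ takes values in $\set{I}$, $\E[L]=1$, and
$\E[L \mid Y=y] = P_Y(y)/Q_Y(y)$ by Bayes' rule. For a convex
$h \colon \set{I} \to \Reals$, set
\begin{align}
\label{series}
G(h) := \sum_{y} Q_Y(y) \Bigl\{ \E\bigl[h(L) \mid Y=y\bigr]
- h\bigl(\E[L \mid Y=y]\bigr) \Bigr\}.
\end{align}
By Proposition~\ref{prop:Jensen}, every term lies in $[0,\infty]$, and $h(L)$ and
$h(\E[L \mid Y])$ have integrable negative parts. Therefore $G$ is additive and
positively homogeneous on convex functions, and
$D_f(P_X\|Q_X) = D_f(P_Y\|Q_Y) + G(f)$, in agreement with \eqref{loss}. From
$G(h) = G(g) + G(h-g)$ we obtain the rule
\begin{align}
\label{rule}
\text{$g$ and $h-g$ are convex on $\set{I}$}
\quad \Longrightarrow \quad 0 \leq G(g) \leq G(h).
\end{align}

{\em Items~a) and~b).} Condition \eqref{cond} says that the continuous function
$f-c\phi$ has a non-decreasing right derivative on $\set{I}$. It is therefore
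convex there, and \eqref{rule} gives \eqref{LB1}. If $f$ is twice differentiable
on $\set{I}$ and $P_X \neq Q_X$, so that $\set{I}$ is not a point, this
monotonicity is equivalent to $f'' \geq 2c$ on $\set{I}$, that is, to
$c \leq c_f$. If $P_X=Q_X$, then \eqref{cond} is vacuous.

{\em Items~c) and~d).} Since $\phi''(t)=2$ and $\psi''(t)=2/t^3$, each of
\begin{align}
f - c_f^\ast \psi, \qquad e_f \phi - f, \qquad e_f^\ast \psi - f
\end{align}
has a non-negative second derivative on $\set{I}$ when its coefficient is finite.
Now \eqref{rule} gives \eqref{LB2} and \eqref{UB}. The same two derivatives give
the coefficients~1 in the equality cases.

{\em Item~e).} The intervals $\set{I}_n$ of the triples
$(P_X^{(n)},Q_X,W_{Y|X})$ shrink to $\{1\}$. For large $n$, these triples are
admissible and the losses are finite. By Items~a)--d), the first ratio in
\eqref{tight} lies in $[c_f,e_f]$ and the second in $[c_f^\ast,e_f^\ast]$, with
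coefficients computed over $\set{I}_n$. All four coefficients tend to
$\tfrac12 f''(1)$. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:maj}}
\label{app:maj}

Statements with the arguments of $D_f$ reversed follow on replacing $f$ by
$f^\ast$, so we treat only one order.

{\em Items~a), b) and~d).} The set $\set{P}_n(\rho)$ is cut out of the
probability simplex by the linear inequalities $Q(i) \leq \rho Q(j)$, which force
positivity. So it is convex, and it contains every $V_S$. Conversely, if
$Q \in \set{P}_n(\rho)$, then $Q/\min_i Q(i)$ lies in the cube $[1,\rho]^n$, and
each corner of this cube is a positive multiple of some $V_S$. Hence
$Q = \sum_S a_S V_S$ with $a_S \geq 0$, and summing the coordinates gives
$\sum_S a_S = 1$. This proves Item~a). A convex function on the convex hull of
finitely many points is maximized at one of them, which proves Item~b). Item~d)
follows because $D_f(V_S\|U_n) = g_f(|S|/n)$.

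{\em Item~c).} For $\rho=1$, the only distribution is $U_n$. For $\rho>1$, write
$\beta = 1/(n+(\rho-1)s)$ with $s \in [0,n-1]$. Then
$i_\beta = \lfloor s \rfloor$, and the middle entry of $Q_\beta$ is
\begin{align}
\beta \bigl(1+(\rho-1)(s-\lfloor s \rfloor)\bigr) \in [\beta,\rho\beta].
\end{align}
So $Q_\beta \in \set{P}_n(\rho)$. Up to a permutation, the integer values of $s$
produce every $V_S$, since $V_{\{1,\ldots,n\}} = V_\emptyset$. Item~b) now
applies.

{\em Items~e) and~f).} Let $x_0$ maximize the continuous function $g_f$ on
$[0,1]$. By \eqref{exact},
\begin{align}
0 \leq g_f(x_0) - u_f(n,\rho)
\leq g_f(x_0) - g_f\bigl(\lfloor n x_0 \rfloor / n\bigr).
\end{align}
The right side tends to zero. Under the assumption of Item~f), it is at most
$K/n$ by the mean value theorem.

{\em Item~g).} Convexity gives $f(nQ(i)) \leq (1-Q(i)) f(0) + Q(i) f(n)$.
Averaging over $i$, and taking $k=1$ in \eqref{exact}, we get
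\begin{align}
\frac1n \, f\biggl(n - \frac{n(n-1)}{n+\rho-1}\biggr)
+ \frac{n-1}{n} \, f\biggl(\frac{n}{n+\rho-1}\biggr)
\leq u_f(n,\rho) \leq \ell_n.
\end{align}
The left side tends to $\ell_n$ as $\rho \to \infty$. If $|f'| \leq K_n$, each of
its two terms is within $K_n(n-1)/(n+\rho-1)$ of its limit, which proves
\eqref{rate}.

{\em Items~h) and~i).} Apply Theorem~\ref{thm:DP} to $P_X=Q$, $Q_X=U_n$ and a
channel with one output letter. Here $\set{I} \subseteq [1/\rho,\rho]$,
$G(f) = D_f(Q\|U_n)$ and $G(\phi) = n\|Q\|_2^2-1$. This gives all of \eqref{mM}
except its last inequality. That one follows from Item~d), because
$(a+b)^2 \geq 4ab$ implies
\begin{align}
g_\phi(x) = \frac{(\rho-1)^2 \, x(1-x)}{(1-x+\rho x)^2}
\leq \frac{(\rho-1)^2}{4\rho}.
\end{align}
Finally, for $\rho \geq 1$, \eqref{rho} is equivalent to
$M(\rho-1)^2 \leq 8\rho d$. \hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:converse}}
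\label{app:converse}

Sufficiency is \eqref{rule}. For necessity, take $u,v \in \set{J}$ and
\begin{align}
Q_X = (\varepsilon, \, \varepsilon, \, 1-2\varepsilon), \qquad
P_X = \bigl(\varepsilon u, \, \varepsilon v, \, 1-\varepsilon(u+v)\bigr).
\end{align}
Let the channel merge the first two letters and keep the third. For small
$\varepsilon>0$, this triple is admissible with $\set{I} \subseteq \set{J}$,
since the third likelihood ratio tends to~1. With $w := h-g$,
\begin{align}
0 \leq G(h)-G(g)
= \varepsilon \Bigl[ w(u) + w(v) - 2w\Bigl(\frac{u+v}{2}\Bigr) \Bigr].
\end{align}
So $w$ is midpoint convex on $\set{J}$. Being continuous, it is convex there.
\hfill$\blacksquare$

\end{document}
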